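\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Approximation of conditional probability density functions\\ by adding one expert at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denseness theorems show that a conditional probability density function has good mixture of experts approximations, but not that a search guided by the likelihood can reach them. In contrast with finite mixtures, the criterion is not convex in the mixing measure. We prove that it nevertheless has no traps once experts may be added. Every $K$-expert model at finite Kullback--Leibler divergence at least $\epsilon$ from the target can be improved by $\gamma(\epsilon)/K$ through the insertion of one expert, and the order $1/K$ is sharp. Hence greedy insertion, and even random insertion with an accept--reject rule, converges to the target from any starting model of finite divergence. No smoothness is required of the target or the expert kernel, and inputs and outputs may be unbounded. For Gaussian gates the input law is arbitrary. For soft-max gates we assume an exponential moment and a mild support condition, and we show that the conclusions fail for inputs with tails $\exp(-|x|^{\alpha})$, $\alpha<1$.
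\end{abstract}

\section{Introduction}

Mixture of experts (MoE) models \citep{Jacobs1991} describe the conditional probability density function (PDF) of an output $Y\in\R^q$, given an input $X\in\R^d$, as a finite mixture whose weights vary with the input. \citet{NC2018} survey their theory and uses.

Let $P$ be the law of $X$, let $\lambda$ be the Lebesgue measure on $\R^q$, and put $\Lambda=P\otimes\lambda$. The target $f(y|x)$ is any Borel conditional PDF. A $K$-expert \emph{model} is a list of scores $s_k$ and experts $g_k$, $k\in[K]=\{1,\dots,K\}$, together with the conditional PDF
\[
m(y|x)=\sum_{k=1}^K w_k(x)g_k(y|x),\qquad w_k(x)=\frac{s_k(x)}{\sum_{l=1}^K s_l(x)}.
\]
The gates $w_k$ are \emph{soft-max} if $s_k(x)=\exp(a_k+b_k^\top x)$, and \emph{Gaussian} if each $s_k$ is a positive multiple of a normal PDF. One of these two classes is fixed throughout. Given an arbitrary PDF $\psi$ on $\R^q$, write $\psi_{u,\tau}(z)=\tau^{-q}\psi((z-u)/\tau)$. The experts are
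\[
g_k(y|x)=\psi_{\mu_k(x),\sigma_k}(y),\qquad \mu_k\in\mathcal H,\quad\sigma_k>0.
\]
Here $\mathcal H$ is a fixed class of maps $\R^d\to\R^q$ that contains $0$, is closed under adding constants, and is equicontinuous on compact sets. If $\mathcal H$ consists of the constants, we call the experts \emph{input-free}. Other examples are the affine maps with bounded slopes, and all maps with a given Lipschitz constant. We measure error by the population version of the likelihood criterion,
\[
D(m)=\int f\log\frac fm\dd\Lambda .
\]

\citet{Source} proved that, with input-free experts, both gating classes approximate every continuous $f$ in $\mathcal L_p$, $p<\infty$, when the input ranges over a cube and the output over a compact set. They asked about unbounded domains, and they presented their result as a guarantee for the models that are fitted in applications. Approximation theorems for $D$ are given by \citet{JT1999a}, \citet{Norets2010}, \citet{NP2014} and \citet{NP2017}; the last includes rates and an extension to unbounded inputs. All of these proofs assemble the approximant directly from $f$. In applications, one instead improves the likelihood locally and enlarges the model if the fit is poor \citep{Fritsch1997,Ueda2002}. Denseness supports this practice only if such a search cannot be trapped. We study whether it can.

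For finite mixtures without inputs, $D$ is convex in the mixing measure. A mixture that no new component improves is then globally optimal \citep{Lindsay1983,Leroux1992}, and greedy insertion converges \citep{LiBarron1999,Vlassis2002}. For MoE models, the normalizing sum $\sum_l s_l(x)$ destroys this convexity. \citet{Okazaki2026} derive the analogue of Lindsay's first-order condition for the soft-max sample likelihood on a compact parameter set, and point out that the classical proof of its sufficiency breaks down. The global guarantees of \citet{Makkuva2019} and \citet{Candocia2026} concern targets that are themselves finite MoE models. Convexity can be restored by fitting a mixture to the joint law of $(X,Y)$, as in \citet{Xu1995}, but this changes the criterion and requires a model for the inputs.

We show that a symmetry can replace convexity. Multiplying all scores by $1+\delta\exp(c^\top x)$ leaves $m$ unchanged, so the first-order effects of doing this to one score at a time add up to zero. If none of them is favourable, then each is zero, and the uniqueness of Laplace transforms forces the residual to vanish. (Exponential weights are used to detect a residual in the same way by \citealp{Bierens1990}.) Most of the work lies in making this argument uniform over all $K$ and all parameter values. In particular, we must exclude models that match $f$ on average while oscillating around it ever faster.

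Section \ref{sec:main} states the results and Section \ref{sec:lemmas} the lemmas on which they rest. The results are proved in Section \ref{sec:proofs} and the lemmas in Section \ref{sec:lemproofs}. Section \ref{sec:end} discusses scope and limitations.

\section{Main results}\label{sec:main}

Fix an initial model $m_0$, with $K_0$ experts and $D(m_0)<\infty$. Without such a model, no approximation in $D$ is possible. For normal $\psi$, a single expert will do whenever $\E\|Y\|^2$ and $\E\log_+f(Y|X)$ are finite. A single wide expert will also do when $\psi$ is continuous and $f$ is bounded with outputs in a compact set.

A \emph{tilt} is a function
\[
t(x)=\delta\exp(c^\top x)\quad\text{(soft-max gates)},\qquad t(x)=\delta\exp(-r\|x-c\|^2)\quad\text{(Gaussian gates)},
\]
with rational $\delta>0$, $r\ge0$ and $c\in\mathbb Q^d$. In both cases $ts_k$ is again a score. A \emph{move} $\omega$ consists of a tilt $t$ and one of the following rules for producing an expert $g$ from a parent $k$, where $u\in\mathbb Q^q$ and $\tau>0$ is rational:
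\begin{itemize}
\item \emph{clone:} $g$ has location $\mu_k+\sigma_ku$ and scale $\tau\sigma_k$;
\item \emph{fresh:} $g=\psi_{u,\tau}$;
\item \emph{restart:} $g$ is a specified expert of $m_0$.
\end{itemize}
The set $\Omega$ of moves is countable. Applying $\omega$ at $k$ appends the pair $(ts_k,g)$ to the model and changes no existing parameter. The new PDF and the resulting \emph{gain} are
\[
m^{k,\omega}=\frac{m+tw_kg}{1+tw_k},\qquad\Delta(m;k,\omega)=D(m)-D(m^{k,\omega}).
\]
We use two assumptions.
\begin{description}
\item[A1] Either the gates are Gaussian, or $\int\exp(c^\top x)\dd P<\infty$ for all $c$ in some non-empty open subset of $\R^d$.
\item[A2] At least one of the following holds: (i) the gates are Gaussian; (ii) $\{f>0\}=\R^d\times\mathbb Y$ for some Borel set $\mathbb Y$, up to a $\Lambda$-null set; (iii) $P$ has a Lebesgue density and the experts are input-free.
\end{description}
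Assumption A1 covers bounded, normal and Laplace inputs. Since the open set need not contain the origin, it also covers all inputs with non-negative coordinates. The setting of \citet{Source}, with $P$ uniform on the cube, satisfies A1 and A2(iii).

Our first result says that the first-order condition is sufficient for an exact fit. We set $f/m=0$ where $f=0$.

\begin{thm}\label{thm:first}
Assume A1, and let $0<D(m)<\infty$. There are a parent $k$, a $P$-integrable tilt $t$ and a clone $g$ of $g_k$ such that
\begin{equation}\label{eq:deriv}
\int tw_k\left(\int\frac{fg}{m}\dd\lambda-1\right)\dd P>0 .
\end{equation}
Appending $(\delta ts_k,g)$ strictly lowers $D$ for all small $\delta>0$.
\end{thm}

Finitely many continuous maps always lie in an admissible class $\mathcal H$, so Theorem \ref{thm:first} applies to every model with continuous location functions. Strict improvement alone does not imply convergence. Our main result is the following uniform bound.

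\begin{thm}\label{thm:gain}
Assume A1 and A2. For each $\epsilon>0$ there are $\gamma>0$ and a finite set $\Omega_\epsilon\subset\Omega$ with the following property. For every $K$ and every $K$-expert model with $\epsilon\le D(m)<\infty$, some $\omega\in\Omega_\epsilon$ satisfies
\[
\frac1K\sum_{k=1}^K\Delta(m;k,\omega)_+\ge\frac\gamma K .
\]
\end{thm}

Both $\gamma$ and $\Omega_\epsilon$ depend on $f,P,\psi,\mathcal H$ and $m_0$, but not on $m$. The gates of $m$ may be arbitrarily steep, and its experts arbitrarily narrow. As $\log(1+1/K)<1/K$, any model of finite divergence at which no move lowers $D+\gamma\log K$ has $D<\epsilon$. As $\sum_K1/K=\infty$, we also obtain global convergence.

\begin{thm}\label{thm:conv}
Assume A1 and A2. Let $m_0,m_1,\dots$ be models such that $m_n$ has at most $K_0+n$ experts and $D(m_n)$ is non-increasing.
\begin{enumerate}
\item[(a)] If $D(m_{n+1})\le D(m_n)-\theta\sup_{k,\omega}\Delta(m_n;k,\omega)$ for all $n$ and some $\theta>0$, then $D(m_n)\to0$.
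\item[(b)] Fix a law on $\Omega$ that gives positive mass to every move, and tolerances $\beta_n\ge0$ with $n\beta_n\to0$. Given the past, draw $k_n$ uniformly from the experts of $m_n$ and, independently, $\omega_n$ from this law. Suppose that
\[
D(m_{n+1})\le D(m_n)-\Delta(m_n;k_n,\omega_n)+\beta_n .
\]
Then $D(m_n)\to0$ almost surely. Moreover, $\Pr\{D(m_n)\ge\epsilon\}\le C_\epsilon/\log n$ for $n\ge2$, with the same constant $C_\epsilon$ for all such sequences.
\end{enumerate}
\end{thm}

The simplest instance of (b) proposes a random expert and keeps it if the fit improves. It involves no optimization. In either part, one may interleave any steps that increase neither $D$ nor the number of experts, such as EM iterations within the model class. By Pinsker's inequality, $m_n\to f$ in $\mathcal L_1(\Lambda)$ as well. The random search can also be run on data.

\begin{cor}\label{cor:data}
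Assume A1 and A2, and take $N$ independent observations from $f\Lambda$. Start at $m_0$, draw proposals as in Theorem \ref{thm:conv}(b), and accept the proposal at step $n$ exactly when it raises the average log-likelihood by more than $(n+1)^{-2}$. The iterates $\hat m_{N,n}$ satisfy, for $n\ge2$,
\[
\limsup_{N\to\infty}\Pr\{D(\hat m_{N,n})\ge\epsilon\}\le C_\epsilon/\log n .
\]
\end{cor}

For soft-max gates, the moment condition cannot be dropped.

\begin{thm}\label{thm:heavy}
Let $d=q=1$, let $\psi$ be standard normal, and let the experts be input-free. Suppose that $P$ has a density $p(x)\ge c_0\exp(-|x|^\alpha)$, where $c_0>0$ and $0<\alpha<1$. Then there is a target with $\psi(y)/2\le f(y|x)\le3\psi(y)/2$ such that the one-expert model $m_0=\psi$ satisfies
\[
0<D(m_0)\le D(m)\quad\text{for every soft-max model $m$ with two experts.}
\]
\end{thm}

Thus, among input densities proportional to $\exp(-|x|^\alpha)$, Theorems \ref{thm:first}--\ref{thm:conv} hold for soft-max gates if and only if $\alpha\ge1$. They also fail for Student $t$ inputs. For Gaussian gates they hold in all of these cases.

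We end with two statements about speed. The factor $1/K$ in Theorem \ref{thm:gain} is unavoidable. However, for infinite MoE targets with bounded parameters, greedy insertion has the dimension-free rate that \citet{LiBarron1999} obtained for mixtures.

\begin{prop}\label{prop:sharp}
Let $P$ be uniform on $[0,1]$, and let the experts be univariate normal and input-free. There are a target and an $\epsilon>0$ such that, for each $K$, some soft-max model with $2K$ experts has $D=\epsilon$, and appending any one score and expert to it gains at most $3/K$.
\end{prop}

\begin{prop}\label{prop:fast}
Let $\Theta$ be a measurable family of pairs $(b,g)$ of slopes and positive experts. Suppose that $|b^\top x|\le\rho$ on the support of $P$, and that $g\le Vg'$ for any two of these experts. Let
\[
f(y|x)=\frac{\int e^{b^\top x}g(y|x)\dd\pi(b,g)}{\int e^{b^\top x}\dd\pi(b,g)}
\]
for a probability measure $\pi$ on $\Theta$. Start from one pair in $\Theta$ and repeatedly append a pair from $\Theta$, with a free intercept, achieving at least half of the supremal gain. After $K$ insertions, $D\le4V^2e^{8\rho}/K$.
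\end{prop}

\section{Technical lemmas}\label{sec:lemmas}

Let $\mathcal T$ be the set of $P$-integrable tilts. Part (a) of the first lemma is the usual denseness of location-scale mixtures; see \citet{Tin2020}.

\begin{lem}\label{lem:dense}
(a) Non-negative combinations of the $\psi_{u,\tau}$, with $(u,\tau)$ rational, are dense among the non-negative functions in $\mathcal L_1(\lambda)$.
(b) Under A1, the span of $\mathcal T$ is dense in $\mathcal L_1(P)$. For Gaussian gates, non-negative combinations of tilts are dense among the non-negative functions in $\mathcal L_1(P)$.
\end{lem}

Let $D(m)<\infty$, so that $m>0$ almost everywhere on $\{f>0\}$. For a move with $t\in\mathcal T$, we have
\begin{equation}\label{eq:gain}
\Delta(m;k,\omega)=\int f\log\Bigl(1+\frac{tw_kg}{m}\Bigr)\dd\Lambda-\int\log(1+tw_k)\dd P .
\end{equation}
Put $\Gamma(m,\omega)=\sum_k\Delta(m;k,\omega)_+$. We call a sequence of models of finite divergence \emph{stalled} if $\Gamma(m_n,\omega)\to0$ for every $\omega\in\Omega$. Its terms need not be related, and they may have any numbers of experts. We suppress the dependence of gates and experts on $n$.

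To sample from $m$, draw $X\sim P$, then a label $\kappa$ with probabilities $w_k(X)$, and then $Z\sim\psi$ independently of $(X,\kappa)$. Set
\[
Y=\mu_\kappa(X)+\sigma_\kappa Z,\qquad R=\frac{f(Y|X)}{m(Y|X)},\qquad\one_k=\one_{\{\kappa=k\}} .
\]
Write $\E_m$ for the corresponding expectation. Then $\E_m[RF(X,Y)]=\int Ff\dd\Lambda$ for bounded $F$, and $\E_m[R|X]=1$. Since $f_1\log_+(f_2/f_1)\le f_2$, any two conditional PDFs satisfy
\begin{equation}\label{eq:logplus}
\int f_1\log_+\frac{f_1}{f_2}\dd\Lambda\le\int f_1\log\frac{f_1}{f_2}\dd\Lambda+1 .
\end{equation}

\begin{lem}\label{lem:ui}
(a) For $B<\infty$ and $h\in\mathcal L_1(P)$, there is a function $\zeta_h$, with $\zeta_h(\eta)\to0$ as $\eta\to0$, such that
\[
\E_m\bigl[|h(X)|\,e\,(R+1)\bigr]\le\zeta_h(\eta)
\]
whenever $D(m)\le B$ and $e$ is a $[0,1]$-valued random variable with $\E_me\le\eta$.

(b) Let $\omega_{i,\delta}$, $i\in[K_0]$, be the restart moves with constant tilt $\delta$. If $D(m)<\infty$, then
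\begin{equation}\label{eq:tail}
D(m)\le\int f\log_+\frac{f}{m+\delta m_0}\dd\Lambda+K_0\delta+\sum_{i=1}^{K_0}\Gamma(m,\omega_{i,\delta}).
\end{equation}
In particular, $D$ is bounded along every stalled sequence.
\end{lem}

The next lemma converts small gains into linear inequalities. Put $\rho_n=\min\{f/m_n,3\}$.

\begin{lem}\label{lem:linear}
Let $(m_n)$ be stalled. For all $t\in\mathcal T$, rational $(u,\tau)$ and $T>0$, with $\ell=\min\{\psi_{u,\tau}/\psi,T\}$ on $\{\psi>0\}$,
\begin{align}
\sum_k\Bigl(\E_{m_n}\bigl[\one_k\,t(X)\{\ell(Z)R-1\}\bigr]\Bigr)_+&\to0,\label{eq:clone}\\
\sum_k\Bigl(\int t(x)w_k(x)\psi_{u,\tau}(y)(\rho_n-1)\dd\Lambda\Bigr)_+&\to0.\label{eq:fresh}
\end{align}
\end{lem}

The clone moves identify the target in a weak sense. This is where the symmetry of the gates is used.

\begin{lem}\label{lem:weak}
Assume A1. Suppose that $\sup_nD(m_n)<\infty$ and that \eqref{eq:clone} holds for all $t,u,\tau,T$ as above. Then $m_n\Lambda\to f\Lambda$ weakly. Moreover, $\int h(x)\one_{\mathbb I}(y)(m_n-f)\dd\Lambda\to0$ for every bounded measurable $h$ and every cube $\mathbb I\subset\R^q$.
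\end{lem}

The fresh moves will exclude oscillation. To use them, we need a weighted sum of gates that approximates the indicator of $\{f>0\}$. Under A2(iii), this comes from the following fact: a typical soft-max gate cannot have substantial mass both where the model is of moderate size and where it is nearly zero.

\begin{lem}\label{lem:straddle}
Let $\mathbb B\subset\R^q$ be a cube and let $a,\eta>0$. There is an $a'\in(0,a)$, depending only on $a,\eta,d$ and $\lambda(\mathbb B)$, with the following property. Let $M(x,y)=\sum_kw_k(x)p_k(y)$, for any soft-max gates and any PDFs $p_k$. Let $X$ be standard normal, draw $\kappa$ with probabilities $w_k(X)$, and let $X'$ be a conditionally independent copy of $X$ given $\kappa$. Let $U$ be uniform on $\mathbb B$ and independent of these. Then
\[
\Pr\{M(X,U)\ge a,\ M(X',U)\le a'\}\le\eta .
\]
\end{lem}

\begin{lem}\label{lem:local}
Assume A1 and A2, and let $(m_n)$ be stalled. For $N\in\mathbb N$, put $\mathbb B=[-N,N)^q$ and $\mathbb A=\{f>0\}\cap(\R^d\times\mathbb B)$. Then
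\[
\limsup_n\int_{\mathbb A}\rho_n\dd\Lambda\le\Lambda(\mathbb A).
\]
\end{lem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:first}}

The expectation in \eqref{eq:clone} is at most the left side of \eqref{eq:deriv} for the corresponding clone. If \eqref{eq:deriv} always failed, the constant sequence $m_n=m$ would therefore satisfy \eqref{eq:clone}. Lemma \ref{lem:weak} would give $m=f$ almost everywhere, contrary to $D(m)>0$.

For the last claim, replace $t$ by $\delta t$ in \eqref{eq:gain} and divide by $\delta$. By monotone convergence, the quotient tends to the left side of \eqref{eq:deriv}, possibly $+\infty$, as $\delta\downarrow0$.

\subsection{Proof of Theorem \ref{thm:gain}}

Enumerate $\Omega$. If the theorem fails for some $\epsilon$, there are models with $\epsilon\le D(m_n)<\infty$ and $\Gamma(m_n,\omega)<1/n$ for each of the first $n$ moves. They form a stalled sequence. It thus suffices to prove that $D(m_n)\to0$ along every stalled sequence.

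By Lemmas \ref{lem:ui}--\ref{lem:weak}, $m_n\Lambda\to f\Lambda$ weakly. Take $\mathbb A$ as in Lemma \ref{lem:local}, and put $r_n=m_n/f$ on $\{f>0\}$. For every bounded continuous $\varphi\ge0$ on $\R^{d+q}$,
\[
\min\{r_n,3\}\le\varphi m_n+3(1-\varphi f)_+\quad\text{on }\mathbb A,
\]
as is seen by treating $\varphi f\ge1$ and $\varphi f<1$ separately. Hence
\[
\limsup_n\int_{\mathbb A}\min\{r_n,3\}\dd\Lambda\le\Lambda(\mathbb A)+4\int|\varphi f-\one_{\mathbb A}|\dd\Lambda .
\]
The last integral can be made arbitrarily small, because $\one_{\mathbb A}/f\in\mathcal L_1(f\Lambda)$. Adding the bound of Lemma \ref{lem:local}, we obtain
\[
\limsup_n\int_{\mathbb A}\bigl(\min\{r_n,3\}+\min\{1/r_n,3\}-2\bigr)\dd\Lambda\le0 .
\]
The integrand equals $(r_n-1)^2/r_n$ when $1/3\le r_n\le3$, and is at least $1$ otherwise. So $r_n\to1$ in measure on $\mathbb A$. Since $N$ is arbitrary, $r_n\to1$ in probability under $f\Lambda$.

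It remains to control the tails of the log-ratio, as in other Kullback--Leibler approximation arguments \citep[cf.][]{Nguyen2026}. For fixed $\delta$,
\[
\log_+\frac f{m_n+\delta m_0}\le\min\Bigl\{\log_+\frac1{r_n},\ \log_+\frac f{\delta m_0}\Bigr\}.
\]
Under $f\Lambda$, the first entry of the minimum tends to zero in probability, and the second is integrable by \eqref{eq:logplus}. Dominated convergence in \eqref{eq:tail} gives $\limsup_nD(m_n)\le K_0\delta$. Now let $\delta\downarrow0$.

\subsection{Proofs of Theorem \ref{thm:conv} and Corollary \ref{cor:data}}

Fix $\epsilon>0$, and take $\gamma$ and $\Omega_\epsilon$ from Theorem \ref{thm:gain}. In (a), step $n$ lowers $D$ by at least $\theta\gamma/(K_0+n)$ as long as $D(m_n)\ge\epsilon$. These amounts have infinite sum, so eventually $D(m_n)<\epsilon$.

In (b), let $p_\epsilon>0$ be the least probability of a move in $\Omega_\epsilon$. The decrease at step $j$ is non-negative, and is at least $\Delta(m_j;k_j,\omega_j)_+-\beta_j$. On the event $\{D(m_j)\ge\epsilon\}$, its conditional expectation given the past is therefore at least
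\[
p_\epsilon\Bigl(\frac\gamma{K_0+j}-\beta_j\Bigr)\ge\frac{p_\epsilon\gamma}{2(K_0+j)},
\]
for all $j$ beyond some deterministic $j_0$. For $j\le n$, this event contains $\{D(m_n)\ge\epsilon\}$. Summing gives
\[
D(m_0)\ge\Pr\{D(m_n)\ge\epsilon\}\sum_{j=j_0}^{n-1}\frac{p_\epsilon\gamma}{2(K_0+j)} .
\]
This proves the probability bound. Monotonicity gives almost sure convergence.

For the corollary, put $\beta_j=2(j+1)^{-2}$. Call the decision at step $j$ wrong if it accepts a negative gain or rejects a gain above $\beta_j$. Conditionally on the data, the search in which all wrong decisions are overruled satisfies (b). Fix $n$. Given the first $n$ moves, only finitely many proposals can arise. For each proposal from a model of finite divergence, the log-likelihood ratio has an integrable positive part, so the empirical gain converges almost surely to the true gain in $[-\infty,\infty)$. By dominated convergence over the moves, the probability that the two searches differ within $n$ steps tends to zero as $N\to\infty$.

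\subsection{Proof of Theorem \ref{thm:heavy}}

We use a perturbation of the kind familiar from indeterminate moment problems \citep{Stoyanov2004}. Below, $c$ and $C$ are positive constants that do not depend on the model and may change between occurrences.

Choose $\alpha'\in(\alpha,1)$ and put $F(z)=\exp\{-(1-iz)^{\alpha'}\}$. This function is analytic on a neighbourhood of the closed upper half-plane. On that half-plane, $\operatorname{Re}(1-iz)>0$ and $|1-iz|\ge|z|$, so $|F(z)|\le\exp(-c|z|^{\alpha'})$. Thus $h=(\operatorname{Re}F)/p$ is bounded and non-zero, and $\int h\dd P=0$ by Cauchy's theorem.

We claim that each gate $w$ of a two-expert soft-max model satisfies
\begin{equation}\label{eq:var}
\Bigl|\int hw\dd P\Bigr|\le C\operatorname{Var}_P(w).
\end{equation}
This is clear for constant $w$, and is unchanged if $w$ is replaced by $1-w$. So let $w(x)=1/(1+e^{-b(x-x_0)})$ with $b>0$, and put $L=|x_0|+1/b$. The poles of $w$ in the upper half-plane are $z_j=x_0+i\pi(2j-1)/b$, $j\ge1$, each with residue $1/b$. Also, $w$ is bounded on the lines $\operatorname{Im}z\in(2\pi/b)\mathbb Z$ and for large $|\operatorname{Re}z|$. Since $|z_j|\ge\max\{L/2,j/b\}$, the residue theorem gives
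\[
\Bigl|\int hw\dd P\Bigr|\le\frac{2\pi}b\sum_{j\ge1}|F(z_j)|\le2\pi e^{-cL^{\alpha'}}\frac1b\sum_{j\ge1}e^{-c(j/b)^{\alpha'}}\le Ce^{-cL^{\alpha'}},
\]
where the last sum was compared with an integral. On the other hand, $w\ge e/(1+e)$ on $[L,\infty)$ and $w\le1/(1+e)$ on $(-\infty,-L]$. Hence
\[
\operatorname{Var}_P(w)\ge c\,P([L,\infty))\,P((-\infty,-L])\ge ce^{-2(L+1)^\alpha}.
\]
As $\alpha'>\alpha$, \eqref{eq:var} follows.

Next let $v(y)=\sin y-\frac12e^{3/2}\sin2y$. For the normal PDF $g$ with mean $\mu$ and standard deviation $\sigma$,
\[
\int vg\dd\lambda=e^{-\sigma^2/2}\sin\mu-\tfrac12e^{3/2-2\sigma^2}\sin2\mu .
\]
This bounded function vanishes together with its gradient at $(\mu,\sigma)=(0,1)$. Near that point, $\|g-\psi\|_1\ge c(|\mu|+|\sigma-1|)$. Away from it, $\|g-\psi\|_1\ge c$. Therefore
\begin{equation}\label{eq:quad}
\Bigl|\int vg\dd\lambda\Bigr|\le C\|g-\psi\|_1^2\quad\text{for every normal PDF }g.
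\end{equation}

Define $f(y|x)=\psi(y)\{1+\eta h(x)v(y)\}$, with $\eta>0$ so small that $|\eta hv|\le1/2$. This is a conditional PDF with $0<D(\psi)<\infty$. For $m=(1-w)g_1+wg_2$, put $r=m/\psi$ and $A=\max_i\|g_i-\psi\|_1$. Then
\begin{equation}\label{eq:diff}
D(m)-D(\psi)=\int f(r-1-\log r)\dd\Lambda-\eta\int hw\dd P\int v(g_2-g_1)\dd\lambda .
\end{equation}
Write $M_x=m(\cdot|x)-\psi$. Since $f\ge\psi/2$, Pinsker's inequality bounds the first term below by $\frac14\int\|M_x\|_1^2\dd P$. The identity
\[
w(x')M_x-w(x)M_{x'}=\{w(x')-w(x)\}(g_1-\psi)
\]
and its counterpart for $g_2$ give $|w(x)-w(x')|A\le\|M_x\|_1+\|M_{x'}\|_1$. Squaring and integrating against $P\otimes P$ yields $A^2\operatorname{Var}_P(w)\le2\int\|M_x\|_1^2\dd P$. By \eqref{eq:var}--\eqref{eq:diff},
\[
D(m)-D(\psi)\ge(1/8-C\eta)A^2\operatorname{Var}_P(w),
\]
which is non-negative for all $m$ once $\eta$ is small enough.

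\subsection{Proofs of Propositions \ref{prop:sharp} and \ref{prop:fast}}

For Proposition \ref{prop:sharp}, let $g_1$ and $g_2$ be normal PDFs with means $\pm3$ and unit variance. Put $\bar g=(g_1+g_2)/2$ and $f=\bar g+\eta(g_1-g_2)$, with $0<\eta<1/2$, and let $\epsilon=D(\bar g)$. If a new expert $g$ has gate value $w$ at $x$, the gain at $x$ over $\bar g$ is
\[
\int f\log(1-w+wg/\bar g)\dd\lambda\le w,
\]
because $f\le2\bar g$. The distance $\|g-\bar g\|_1$ is bounded below over normal $g$, whereas $\epsilon\to0$ as $\eta\to0$. By Pinsker's inequality, we can thus fix $\eta$ so that the gain at $x$ is non-positive whenever $w\ge1/2$.

As in \citet{JT1999b}, let $l_j(x)=jx-j(j-1)/(2K)$ for $j\in[K]$, so that $l_j$ is the largest of these functions on $[(j-1)/K,j/K]$. Pair each score $\exp(Ll_j)$ with both $g_1$ and $g_2$. This model has $2K$ experts and PDF $\bar g$. For a new score $\exp(a+bx)$, put $H(x)=a+bx-L\max_jl_j(x)$. If $1/K<w(x)<1/2$, then $|H(x)|\le\log(2K)$. On all but at most one of the $K$ intervals, $H$ is affine with slope at least $L/2$ in absolute value. The total gain is therefore at most $2/K+4K\log(2K)/L$, which is at most $3/K$ for large $L$.

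For Proposition \ref{prop:fast}, rescale the current scores so that their sum $S$ is a convex combination of functions $e^{b^\top x}$. Let $S^*$ be the denominator of $f$. Both lie in $[e^{-\rho},e^\rho]$, and $g\le Vm$ for $(b,g)\in\Theta$. Append $(\delta e^{b^\top x},g)$, use $s-s^2/2\le\log(1+s)\le s$, and average over $(b,g)\sim\pi$. The mean gain is at least
\[
\delta\int\frac{S^*}S\Bigl(\int\frac{f^2}m\dd\lambda-1\Bigr)\dd P-\frac{\delta^2e^{4\rho}V^2}2\ge\delta e^{-2\rho}D(m)-\frac{\delta^2e^{4\rho}V^2}2,
\]
since the $\chi^2$ divergence dominates the Kullback--Leibler divergence for each $x$. Optimizing over $\delta$ shows that each step gains at least $cD(m)^2$, where $c=e^{-8\rho}/(4V^2)$. So $1/D$ increases by at least $c$ at each step.

\section{Proofs of lemmas}\label{sec:lemproofs}

\subsection{Proof of Lemma \ref{lem:dense}}

For integrable $p\ge0$, the convolution $\int p(u)\psi_{u,\tau}\dd u$ tends to $p$ in $\mathcal L_1(\lambda)$ as $\tau\to0$. For rational $\tau$, it lies in the closed cone generated by the rational translates, because $u\mapsto\psi_{u,\tau}$ is continuous into $\mathcal L_1(\lambda)$. This proves (a).

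A non-negative continuous function of compact support is a uniform limit of its Gaussian convolutions, and these are uniform limits of Riemann sums. This proves (b) for Gaussian gates. For soft-max gates, suppose that a bounded $h$ satisfies $\int th\dd P=0$ for all $t\in\mathcal T$. The Laplace transform of the signed measure $hP$ is continuous on the open set in A1 and vanishes at its rational points. It therefore vanishes on that set, so $h=0$ $P$-almost everywhere. The Hahn--Banach theorem completes the proof.

\subsection{Proof of Lemma \ref{lem:ui}}

By \eqref{eq:logplus}, $\E_m[R\one_{\{R>L\}}]\le(B+1)/\log L$ for $L>1$. Using $\E_m[R|X]=1$, we get, for every $M>0$,
\[
\E_m\bigl[|h|e(R+1)\bigr]\le2\int_{\{|h|>M\}}|h|\dd P+M\frac{B+1}{\log L}+M(L+1)\eta .
\]
Take $\zeta_h(\eta)$ to be the infimum of the right side over $M$ and $L$.

For (b), the sum of the experts of $m_0$ is at least $m_0$. Sum \eqref{eq:gain} over $i$ and $k$, using $\sum_j\log(1+z_j)\ge\log(1+\sum_jz_j)$ for $z_j\ge0$, and $\log(1+\delta w_k)\le\delta w_k$. This gives
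\[
\sum_i\Gamma(m,\omega_{i,\delta})\ge\int f\log\frac{m+\delta m_0}m\dd\Lambda-K_0\delta,
\]
and \eqref{eq:tail} follows. With $\delta=1$, the integral in \eqref{eq:tail} is at most $D(m_0)+1$, which proves the last claim.

\subsection{Proof of Lemma \ref{lem:linear}}

The function $\xi(s)=s-\log(1+s)$ is increasing and convex on $[0,\infty)$, with $\xi(0)=0$, and so is superadditive. Fix a clone or fresh rule, let $g_k'$ be the expert that it produces from parent $k$, and let $\omega_\delta$ be the move with this rule and tilt $\delta t$. Suppose that, on $\{f>0\}$, we have functions
\[
0\le U_k\le\frac{tw_kg_k'}{m_n},\qquad\sum_kU_k\le U,
\]
where $U$ does not depend on $n$ and $\int fU\dd\Lambda<\infty$. By \eqref{eq:gain},
\[
\Delta(m_n;k,\omega_\delta)\ge\delta\Bigl(\int fU_k\dd\Lambda-\int tw_k\dd P\Bigr)-\int f\xi(\delta U_k)\dd\Lambda .
\]
Superadditivity now gives
\[
\sum_k\Bigl(\int fU_k\dd\Lambda-\int tw_k\dd P\Bigr)_+\le\frac{\Gamma(m_n,\omega_\delta)}\delta+\int f\,\frac{\xi(\delta U)}\delta\dd\Lambda .
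\]
Let $n\to\infty$ and then $\delta\downarrow0$. The last integral tends to zero by dominated convergence, so the left side tends to zero with $n$.

For \eqref{eq:clone}, use the clone rule with $U_k=tw_k\min\{g_k',Tg_k\}/m_n$ and $U=Tt$. For \eqref{eq:fresh}, use the fresh rule with $U_k=tw_k\psi_{u,\tau}\rho_n/f$ and $U=3t\psi_{u,\tau}/f$.

\subsection{Proof of Lemma \ref{lem:weak}}

Write $\E$ for $\E_{m_n}$. For $h\in\mathcal L_1(P)$ and measurable $v:\R^q\to[0,1]$, put
\[
c_{nk}(h,v)=\E\bigl[\one_kh(X)v(Z)(R-1)\bigr],\qquad S_n(h,v)=\sum_k|c_{nk}(h,v)| .
\]
We first show that $S_n(h,v)\to0$.

Let $t\in\mathcal T$ and $\eta>0$. By Lemma \ref{lem:dense}(a), there is a finite sum with $\alpha_j\ge0$, rational $(u_j,\tau_j)$, and $\|v\psi-\sum_j\alpha_j\psi_{u_j,\tau_j}\|_1<\eta$. In particular, $\sum_j\alpha_j\le\E v(Z)+\eta$. Put
\[
\ell_j=\min\{\psi_{u_j,\tau_j}/\psi,T\},\qquad e=\Bigl(v(Z)-\sum_j\alpha_j\ell_j(Z)\Bigr)_+ .
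\]
For some large $T$, independent of $n$, we have $\E e<\eta$. Since $Z$ is independent of $(X,\kappa)$,
\[
c_{nk}(t,v)\le\sum_j\alpha_j\E\bigl[\one_kt(\ell_jR-1)\bigr]+\eta\E[\one_kt]+\E[\one_kteR].
\]
By \eqref{eq:clone} and Lemma \ref{lem:ui}(a), $\limsup_n\sum_kc_{nk}(t,v)_+\le\eta\int t\dd P+\zeta_t(\eta)$. So these sums of positive parts tend to zero, and the same holds with $1-v$ in place of $v$. But
\[
\sum_kc_{nk}(t,v)+\sum_kc_{nk}(t,1-v)=\E[t(X)(R-1)]=0 .
\]
The sums of negative parts must then tend to zero too, and $S_n(t,v)\to0$. The map $h\mapsto S_n(h,v)$ is a seminorm bounded by $2\int|h|\dd P$. By Lemma \ref{lem:dense}(b), $S_n(h,v)\to0$ for every $h\in\mathcal L_1(P)$.

We now pass from functions of $Z$ to functions of $Y$. Let $\varphi:\R^q\to[0,1]$ be continuous with compact support. The family $\{z\mapsto\varphi(\mu+\sigma z):\mu\in\R^q,\sigma>0\}$ is totally bounded in $\mathcal L_1(\psi\lambda)$. Indeed, a sequence with bounded $\sigma$ has a pointwise convergent subsequence. Along a sequence with $\sigma\to\infty$, the Lebesgue measures of the supports tend to zero, and hence so do the norms. Choose a finite $\eta$-net $v_1,\dots,v_J$ from this family.

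Let $h$ be bounded and vanish outside a compact set. By equicontinuity, that set has a finite Borel partition into cells $\mathbb X_i$, with points $x_i\in\mathbb X_i$, such that
\[
|\varphi(\mu(x)+y)-\varphi(\mu(x_i)+y)|\le\eta\qquad(x\in\mathbb X_i,\ \mu\in\mathcal H,\ y\in\R^q).
\]
For each $i$ and $k$, choose $v_{j(i,k)}$ within $\eta$ of $z\mapsto\varphi(\mu_k(x_i)+\sigma_kz)$. The variable
\[
e=\sum_i\one_{\mathbb X_i}(X)\,|\varphi(Y)-v_{j(i,\kappa)}(Z)|
\]
lies in $[0,1]$ and has mean at most $2\eta$. Therefore
\[
\Bigl|\int h\varphi(f-m_n)\dd\Lambda\Bigr|=\bigl|\E[h(X)\varphi(Y)(R-1)]\bigr|\le\sum_{i,j}S_n(h\one_{\mathbb X_i},v_j)+\zeta_h(2\eta).
\]
The partition and the net do not depend on $n$. Letting $n\to\infty$ and then $\eta\to0$ shows that the left side tends to zero. It is always at most $2\int|h|\dd P$, so the conclusion extends to all bounded $h$.

Products of continuous compactly supported functions determine weak convergence of probability measures to a probability measure, which gives the first claim. For the second, take $h\ge0$ and bound $\one_{\mathbb I}$ above and below by continuous functions of compact support.

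\subsection{Proof of Lemma \ref{lem:straddle}}

Let $\phi$ be the standard normal PDF on $\R^d$, and write
\[
r_k(x)=w_k(x)\phi(x)=\exp\{a_k+b_k^\top x-\Phi(x)\},\qquad\Phi=\log\sum_ls_l-\log\phi .
\]
Both $\log\sum_ls_l$ and $-\log\phi$ are convex. For $\theta\in(0,1)$, put $H=-d\log(1-\theta)$ and
\[
X^\circ=(1-\theta)X+\theta X',\qquad J=(1-\theta)\Phi(X)+\theta\Phi(X')-\Phi(X^\circ)\ge0 .
\]
The triple $(\kappa,X,X')$ has density $r_k(x)r_k(x')/\int r_k$, so $X$ and $X'$ are exchangeable given $\kappa$. Also,
\[
\log r_\kappa(X^\circ)=(1-\theta)\log r_\kappa(X)+\theta\log r_\kappa(X')+J,
\]
and all terms are integrable because they grow at most quadratically. By a change of variables, the Kullback--Leibler divergence of the law of $(\kappa,X^\circ,X')$ from that of $(\kappa,X,X')$ equals
\[
H+\E\log r_\kappa(X)-\E\log r_\kappa(X^\circ)=H-\E J .
\]
It follows that $\E J\le H$. By Pinsker's inequality, the two laws also differ by at most $\sqrt{H/2}$ on every event.

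For each $y$, the function $\sum_ks_k(x)p_k(y)$ is log-convex in $x$, by H\"older's inequality. Hence
\[
M(X^\circ,U)\le e^JM(X,U)^{1-\theta}M(X',U)^\theta .
\]
Since $\E M(X,U)\le1/\lambda(\mathbb B)$, two applications of Markov's inequality give
\begin{align*}
\Pr\{M(X,U)\ge a,\ M(X',U)\le a'\}
&\le\sqrt{H/2}+\Pr\{M(X^\circ,U)\ge a,\ M(X',U)\le a'\}\\
&\le\sqrt{H/2}+\Pr\{J>1\}+\Pr\{e(a')^\theta M(X,U)^{1-\theta}\ge a\}\\
&\le\sqrt{H/2}+H+\frac1{\lambda(\mathbb B)}\Bigl(\frac{e(a')^\theta}a\Bigr)^{1/(1-\theta)} .
\end{align*}
Choose $\theta$ small, and then $a'$ small.

\subsection{Proof of Lemma \ref{lem:local}}

Since $|\rho_n-1|\le2$, Lemma \ref{lem:dense}(a) extends \eqref{eq:fresh} to
\begin{equation}\label{eq:fresh2}
\sum_k\Bigl(\int t(x)w_k(x)p(y)(\rho_n-1)\dd\Lambda\Bigr)_+\to0\qquad(t\in\mathcal T,\ 0\le p\in\mathcal L_1(\lambda)).
\end{equation}
In particular, $\limsup_n\int tp(\rho_n-1)\dd\Lambda\le0$. Under A2(i), Lemma \ref{lem:dense}(b) shows that non-negative combinations of the products $tp$ approximate $\one_{\mathbb A}$ in $\mathcal L_1(\Lambda)$, and the claim follows. Under A2(ii), take $t=1$ and $p=\one_{\mathbb Y\cap\mathbb B}$.

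It remains to treat A2(iii) with soft-max gates. Let $B=\sup_nD(m_n)$. Let $\Pi$ be the product of $P$ with the uniform law on $\mathbb B$. Define $\Pi'$ likewise, with the standard normal law in place of $P$, so that $\Pi\ll\Pi'$. Given $\eta>0$, choose constants in the following order:
\begin{itemize}
\item $b>0$ with $\Pi(0<f\le b)<\eta$;
\item $a\in(0,b)$ with $(B+1)/\{b\lambda(\mathbb B)\log(b/a)\}\le\eta$;
\item $\eta'>0$ such that every $[0,1]$-valued function of $\Pi'$-mean at most $\eta'$ has $\Pi$-mean at most $\eta$;
\item $a'$ from Lemma \ref{lem:straddle} applied to $(a,\eta')$, and then $a''$ from the same lemma applied to $(a',\eta')$.
\end{itemize}

Let $\bar f$ and $\bar m_n$ be the averages of $f$ and $m_n$, in $y$, over the dyadic cubes of side $2^{-j}$. As $j\to\infty$, $\bar f\to f$ almost everywhere and in $\mathcal L_1(\Lambda)$. Fix $j$ so large that
\[
\Pi(f>0,\ \bar f<b)\le\eta,\qquad\int_{\{f=0\}}\bar f\dd\Pi<\eta a'' .
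\]
Averaging does not increase the divergence. So \eqref{eq:logplus}, applied to $\bar f$ and $\bar m_n$, and the choice of $a$ give $\Pi(\bar f\ge b,\ \bar m_n<a)\le\eta$. Next, $\int_{\{f=0\}}\bar m_n\dd\Pi$ is a finite sum of integrals $\int h(x)\one_{\mathbb I}(y)m_n\dd\Lambda$ with fixed bounded $h$. By Lemma \ref{lem:weak}, it converges to $\int_{\{f=0\}}\bar f\dd\Pi$. Thus, for all large $n$,
\begin{equation}\label{eq:levels}
\Pi(f>0,\ \bar m_n<a)\le2\eta,\qquad\Pi(f=0,\ \bar m_n>a'')\le\eta .
\end{equation}

Because the experts are input-free, $\bar m_n$ has the form required in Lemma \ref{lem:straddle}. In the notation of that lemma, define
\[
c_k(y)=\Pr\{\bar m_n(y|X')>a'\mid\kappa=k\},\qquad W_n(x,y)=\sum_kw_k(x)c_k(y).
\]
By the choices of $a'$ and $a''$, and the exchangeability of $X$ and $X'$, both $(1-W_n)\one_{\{\bar m_n\ge a\}}$ and $W_n\one_{\{\bar m_n\le a''\}}$ have $\Pi'$-mean at most $\eta'$. Their $\Pi$-means are therefore at most $\eta$. With \eqref{eq:levels}, this gives
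\[
\int|W_n-\one_{\{f>0\}}|\dd\Pi\le5\eta\quad\text{for all large }n .
\]
Each $c_k$ takes values in $[0,1]$ and is constant on each of the finitely many dyadic cubes $\mathbb I\subset\mathbb B$ of side $2^{-j}$. By \eqref{eq:fresh2},
\[
\int_{\R^d\times\mathbb B}W_n(\rho_n-1)\dd\Lambda\le\sum_{\mathbb I}\sum_k\Bigl(\int w_k\one_{\mathbb I}(\rho_n-1)\dd\Lambda\Bigr)_+\to0 .
\]
Hence $\limsup_n\int_{\mathbb A}(\rho_n-1)\dd\Lambda\le10\eta\lambda(\mathbb B)$, and $\eta$ was arbitrary.

\section{Summary and conclusions}\label{sec:end}

We have shown that arbitrarily good MoE approximations can be reached by adding experts one at a time, using only comparisons of the conditional likelihood. Earlier choices never need to be undone, however poor they were. The results apply to every location-scale kernel and to unbounded inputs and outputs. They also separate the two gating classes. With Gaussian gates the search succeeds for every input law, while with soft-max gates heavy-tailed inputs can stop it at the first step.

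The constant $\gamma$ in Theorem \ref{thm:gain} comes from a compactness argument and is not explicit. The resulting bound on the number of steps is exponential in $1/\gamma$, so we claim no efficiency outside the setting of Proposition \ref{prop:fast}. The results concern searches in which $K$ may grow, and they do not exclude poor local optima at a fixed $K$. Convergence holds in $D$ and in $\mathcal L_1$; we have not considered $\mathcal L_p$ for $p>1$. We do not know whether A2, or the equicontinuity of $\mathcal H$, can be removed from Theorems \ref{thm:gain} and \ref{thm:conv}.

\section*{List of abbreviations}
\begin{description}
\item[EM] Expectation--maximization
\item[MoE] Mixture of experts
\item[PDF] Probability density function
\end{description}

\end{document}
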